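# Modality, Strings and an Integral Test for the Radius of the Tube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines the tube radii for which the taut string recovers the number of local extreme values of a regression function. The design is equidistant, and the function is fixed and piecewise monotone but need not be smooth. For i.i.d. errors with a finite moment of order greater than three, and for radii tending to zero, recovery is consistent if and only if an explicit integral tends to zero. Fewer moments suffice when the radius is not too small. The proof rests on a two-sided bound, with absolute constants, for the distance between a Brownian motion with convex drift and its greatest convex minorant. Under the same moment condition a simple squeezing rule finds a radius of the smallest possible order. For twice differentiable functions whose only stationary points are non-degenerate extremes, the rule locates the extremes at the rate $n^{-1/5}$ and estimates their heights at the rate $n^{-2/5}$, with no logarithmic factor.

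Section 1 describes the problem and earlier work. The test is stated and evaluated in Section 2, and Section 3 treats the squeezing of the tube. Outliers are the subject of Section 4. Section 5 concludes and Section 6 contains the proofs.

## 1 Introduction

### 1.1 Strings and modality

Let the data be
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
and let $Y_n$ interpolate the points $(i/n,\;n^{-1}\sum_{l\le i}y_l)$, $0\le i\le n$, linearly. The taut string $S_\lambda$ is the shortest curve from $(0,0)$ to $(1,Y_n(1))$ with $|S_\lambda-Y_n|\le\lambda$. Its derivative $s_\lambda$ is a step function, the total variation estimate of $f$.

The modality $k_n(\lambda)$ is the number of sign changes in the sequence of jumps of $s_\lambda$. Each sign change corresponds to an interval on which $s_\lambda$ takes an interior local extreme value. These intervals are denoted by $I_1,I_2,\dots$ from left to right.

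Davies and Kovac (1999, 2001) use the radius $\lambda=C/\sqrt n$. Suppose that $f$ has a bounded derivative which vanishes only at its $k$ local extremes. Their Theorem 3.1 (we use the 1999 numbering) shows that the number and positions of the extremes are recovered with a probability which tends to one when first $n$ and then $C$ tend to infinity. For non-degenerate extremes and sub-Gaussian errors, their Theorem 3.2 gives intervals $I_j$ of length of order $n^{-1/6}$, on which the error is of order $n^{-1/3}$.

A narrower tube improves these rates, but at some point it creates spurious extremes. We determine that point.

### 1.2 Test beds

Throughout, the test bed (1) is subject to two conditions.

- There are points $0=\tau_0<\tau_1<\dots<\tau_{k+1}=1$, $k\ge0$, such that $f$ is monotone on each *stretch* $M_j=[\tau_j,\tau_{j+1}]$ and not constant on its interior. The directions alternate.
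- The errors are i.i.d. with mean zero and variance $0<\sigma^2<\infty$.

Jumps, plateaux and stationary points of any order are allowed. We put $F(t)=\int_0^tf$. A sequence of radii is called *consistent* if $\mathbf P(k_n(\lambda_n)=k)\to1$. Statements about $I_j$ refer to the event that the modality is $k$. All limits are for fixed $f$.

### 1.3 Previous work

Mammen and van de Geer (1997) identified the string with total variation regression. Its minimal modality within the tube is proved in Dümbgen and Kovac (2009) and in Bauer, Munk, Sieling and Wardetzky (2017). The latter paper studies the radii at which extremes disappear. Davies, Kovac and Meise (2009) minimize the modality over a multiresolution confidence region, and locate non-degenerate extremes to within $(\log n/n)^{1/5}$. Recent work on the string concerns its values at single points (Chatterjee, 2024; Ghoshal, Goswami and Chatterjee, 2026).

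Two special cases of our problem have known counterparts.

For a density, the smallest radius which gives one mode is the dip of Hartigan and Hartigan (1985), which is equivalent to the excess mass of Müller and Sawitzki (1991). Cheng and Hall (1998, 1999) found its order to be $n^{-3/5}$ at a regular mode and $n^{-4/7}$ in the presence of a shoulder. These two exponents reappear in Corollary 2.2 and are not new.

For monotone $f$, the problem is related to the distance between $Y_n$ and its greatest convex minorant. For smooth $f$ with non-vanishing derivative this distance is of order $(\log n/n)^{2/3}$ (Kiefer and Wolfowitz, 1976; Durot and Tocquet, 2003). Corollary 2.3 supplies the constant and the second-order term.

We know of no earlier necessary and sufficient condition covering all piecewise monotone functions. The form of ours is modelled on Kolmogorov's test for Brownian motion (see Erdős, 1942). The use of small cubes and second moments in its proof goes back to that tradition and to Pickands (1969).

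## 2 The integral test

### 2.1 Triples

For a triple $T=(u,v,w)$ with $u<v<w$ write
$$p=v-u,\qquad q=w-v,\qquad L=w-u,\qquad m=pq/L .$$
For a continuous function $G$ put
$$\Delta_G(T)=\frac qL\,G(u)+\frac pL\,G(w)-G(v).$$
Thus $\Delta_F(T)/m$ is the mean of $f$ on $[v,w]$ minus its mean on $[u,v]$. If $W$ is a standard Brownian motion, then $\Delta_W(T)$ has variance $m$.

If $\Delta_{Y_n}(T)<-2\lambda$, the derivative of the string must decrease somewhere in $(u,w)$. On an increasing stretch this requires the noise to deviate by about $\sqrt z$ standard deviations, where
$$z=z(T)=\frac n{\sigma^2}\,\frac{(2\lambda+|\Delta_F(T)|)^2}{m}. \tag{2}$$
Let $Q(z)=\mathbf P(\chi^2_7>z)$, so that
$$e^{-z/2}\le Q(z)\asymp(1+z)^{5/2}e^{-z/2}. \tag{3}$$
Here $\asymp$ means that the ratio of the two sides is bounded above and below by positive constants. The test integral is
$$\Xi_n(\lambda)=\sum_{j=0}^k\ \iiint_{u<v<w\ \text{in}\ M_j}Q(z(T))\,\frac{du\,dv\,dw}{(w-u)^3}. \tag{4}$$
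It is deterministic and decreases in $\lambda$.

### 2.2 Behaviour on fixed function test beds

**Theorem 2.1** *On the test bed of Section 1.2 let $\lambda_n\to0$, and suppose that one of the following holds:*

- *(E1) $\mathbf E|\varepsilon_1|^\nu<\infty$ for some $\nu>3$;*
- *(E2) $\mathbf E|\varepsilon_1|^\nu<\infty$ for some $\nu>2$, and $\lambda_n\ge n^{1/\nu-1}\log n$ for large $n$;*
- *(E3) $\liminf\sqrt n\,\lambda_n>0$.*

*Then $\mathbf P(k_n(\lambda_n)<k)\to0$, and*
$$\mathbf P(k_n(\lambda_n)=k)\to1\quad\text{if and only if}\quad\Xi_n(\lambda_n)\to0 .$$
*If $\Xi_n(\lambda_n)\to0$ and $f$ is not constant on any interval with endpoint $\tau_j$, where $1\le j\le k$, then $\sup_{t\in I_j}|t-\tau_j|\to0$ in probability.*

The main step is the following inequality, which is not asymptotic.

**Theorem 2.2** *There are absolute constants $c,C>0$ with the following property. Let $F$ be convex and Lipschitz on a compact interval $M$, and let $\eta,\lambda>0$. Put $X=F+\eta W$ and let $\check X$ be its greatest convex minorant on $M$. Let $\Xi$ be the integral in (4) over the triples in $M$, with $\sigma^2/n$ replaced by $\eta^2$. Then*
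$$c\min(1,\Xi)\le\mathbf P\Big(\max_M\,(X-\check X)>2\lambda\Big)\le C\min(1,\Xi).$$

### 2.3 Examples

In the three corollaries it is assumed that $\lambda_n\to0$. The first needs only a finite variance.

**Corollary 2.1** *Let $\liminf\sqrt n\,\lambda_n>0$. If $f$ has no interval of constancy, the radii are consistent. If it has one, they are consistent if and only if $\sqrt n\,\lambda_n\to\infty$.*

This contains Theorem 3.1 of Davies and Kovac. It also shows that neither their derivative condition nor the limit $C\to\infty$ is needed for strictly piecewise monotone $f$.

For $\beta>1$ we say that $f$ satisfies $(H_\beta)$ if it is Lipschitz and there is a finite set $\Theta\subset[0,1]$ such that

- $|f'(t)|\ge c\,\mathrm{dist}(t,\Theta)^{\beta-1}$ almost everywhere, for some $c>0$;
- $|f(t)-f(\theta)|=O(|t-\theta|^\beta)$ for at least one $\theta\in\Theta$.

The functions in Theorem 3.2 of Davies and Kovac have a bounded second derivative which is non-zero at the extremes, and a first derivative which is non-zero elsewhere. If $k\ge1$ they satisfy $(H_2)$.

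**Corollary 2.2** *Let $f$ satisfy $(H_\beta)$, and let $\mathbf E|\varepsilon_1|^\nu<\infty$ for some $\nu>2+1/\beta$. The radii are consistent if and only if*
$$n^{(\beta+1)/(2\beta+1)}\lambda_n\to\infty .$$

For a strictly increasing function the transition is much more abrupt.

**Corollary 2.3** *Let $f\in C^2[0,1]$ with $f'>0$, assume (E1), and put $\gamma_n=32\,n\lambda_n^{3/2}/(3\sqrt3\,\sigma^2)$. The radii are consistent if and only if*
$$n^{1/3}(\log n)^{7/6}\int_0^1\exp\big(-\gamma_n\sqrt{f'(t)}\big)\,dt\to0 .$$
*For $f(t)=bt$ this means $\gamma_n\sqrt b-\frac13\log n-\frac76\log\log n\to\infty$.*

## 3 Squeezing the tube

### 3.1 The extreme intervals

The next theorem describes a non-degenerate peak for all consistent radii.

**Theorem 3.1** *In the situation of Theorem 2.1 let $\Xi_n(\lambda_n)\to0$. Suppose that for some $1\le j\le k$ and $\kappa>0$*
$$f(t)=f(\tau_j)-\tfrac12\kappa(t-\tau_j)^2+o((t-\tau_j)^2),$$
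*and put $r_n=(3\lambda_n/\kappa)^{1/3}$. Then the endpoints of $I_j$ are $\tau_j\pm r_n(1+o_{\mathbf P}(1))$. The value of $s_{\lambda_n}$ on $I_j$ is $f(\tau_j)-\frac12\kappa r_n^2(1+o_{\mathbf P}(1))$.*

Minima are treated by a change of sign. For $\lambda_n=C/\sqrt n$ the length of $I_j$ is asymptotically $(24C/\kappa)^{1/3}n^{-1/6}$. The 1999 text has 6 in place of 24, because its calculation starts the interval at the extreme point.

### 3.2 The critical radius

Define $\rho_n=\rho_n(f,\sigma)$ by $\Xi_n(\rho_n)=1$.

**Theorem 3.2** *Assume (E1). Then $\rho_n$ is well defined and the following hold.*

*(a) For large $n$, $c(\log n/n)^{2/3}\le\rho_n\le Cn^{-1/2}$, with positive constants depending on $f$ and $\sigma$.*

*(b) If $\lambda_n\to0$ and $\lambda_n/\rho_n\to\infty$, the radii are consistent.*

*(c) If $\lambda_n/\rho_n\to0$, then $k_n(\lambda_n)\to\infty$ in probability.*

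In particular, radii of order $n^{-2/3}$ produce an unbounded number of extremes on every such test bed.

### 3.3 An automatic radius

Start with $\lambda_n^0=n^{-1/2}\log n$. Let $\hat\lambda_n$ be the smallest of the radii $2^{-i}\lambda_n^0$, $0\le i\le\log_2n$, which gives the same modality as $\lambda_n^0$. Write $\hat s_n=s_{\hat\lambda_n}$.

This takes $O(n\log n)$ operations and requires no estimate of $\sigma$. The idea of reducing the smoothing until the modality changes is that of Silverman's (1981) critical bandwidth. Davies and Kovac apply the same idea to the run length in their run method.

**Theorem 3.3** *Assume (E1), and let $I_j$ be the extreme intervals of $\hat s_n$.*

*(a) $\mathbf P(k_n(\hat\lambda_n)=k)\to1$, and both $\hat\lambda_n/\rho_n$ and $\rho_n/\hat\lambda_n$ are $O_{\mathbf P}(1)$.*

*(b) If $f$ satisfies $(H_\beta)$, then for $1\le j\le k$*
$$\sup_{t\in I_j}|t-\tau_j|=O_{\mathbf P}\big(n^{-1/(2\beta+1)}\big).$$
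*If also $|f(t)-f(\tau_j)|=O(|t-\tau_j|^\beta)$, then*
$$\sup_{t\in I_j}|\hat s_n(t)-f(t)|=O_{\mathbf P}\big(n^{-\beta/(2\beta+1)}\big).$$

*(c) If $f$ satisfies $(H_\beta)$, then $|\hat s_n-f|=O_{\mathbf P}((\log n/n)^{1/3})$ uniformly on each compact subset of $(0,1)\setminus\{\tau_1,\dots,\tau_k\}$.*

Under the hypotheses of Theorem 3.2 of Davies and Kovac, the rates $n^{-1/6}$ and $n^{-1/3}$ therefore become $n^{-1/5}$ and $n^{-2/5}$. These are the classical rates for a twice differentiable peak. Part (c) is the familiar rate of monotone regression, and is included to show that it is retained.

## 4 Outliers

The exponent in (E2) cannot be improved. Suppose that $\mathbf P(\varepsilon_1>x)\sim x^{-\nu}$ with $\nu>2$, and that $\lambda_n=o(n^{1/\nu-1})$. Since $k_n(\lambda)$ is non-increasing in $\lambda$, we may take $n\lambda_n\to\infty$.

Count the multiples $i$ of 3 for which $\varepsilon_i>5n\lambda_n$ and $|\varepsilon_{i\pm1}|\le n\lambda_n/2$. This number is binomial and its mean tends to infinity. For large $n$, each such $i$ has $y_i-y_{i\pm1}>4n\lambda_n$, and so is a local maximum of the estimate by Lemma 6.1(a) below. Hence $k_n(\lambda_n)\to\infty$ in probability.

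It follows that Theorem 2.1 can fail if the order 3 in (E1) is replaced by a smaller number. The same applies to the order $2+1/\beta$ in Corollary 2.2.

## 5 Conclusion

For errors with a moment of order greater than three, the integral (4) decides which vanishing radii give the correct modality. A radius of the smallest admissible order can be found from the data.

A tube of constant width is governed by the flattest parts of $f$. A sharp peak is therefore not guaranteed its own best rate when a flatter feature is present. The asymptotic results are not uniform in $f$, and the constants in Theorem 2.2 have not been evaluated.

## 6 Proofs

We write $\bar\Phi$ for the standard normal tail probability, $dT=du\,dv\,dw$, and $|T-T'|$ for the maximum norm. The constants $c$ and $C$ may change from line to line. In Sections 6.2 and 6.3 they are absolute.

### 6.1 Properties of the string

The string satisfies $|S_\lambda-Y_n|\le\lambda$ and agrees with $Y_n$ at 0 and 1. It equals $Y_n+\lambda$ at upward jumps of $s_\lambda$ and $Y_n-\lambda$ at downward jumps (Dümbgen and Kovac, 2009, Lemma 2.2). Call a jump in the interior of a stretch *correct* if it has the direction of $f$ on that stretch.

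**Lemma 6.1**

*(a) If $\Delta_{Y_n}(T)>2\lambda$, then $s_\lambda$ jumps upward in $(u,w)$. If $\Delta_{Y_n}(T)<-2\lambda$, it jumps downward in $(u,w)$.*

*(b) Let $G$ be piecewise linear, lie in the tube and agree with $Y_n$ at 0 and 1. Then $G'$ has at least $k_n(\lambda)$ local extremes. In particular $k_n(\lambda)$ is non-increasing in $\lambda$.*

*(c) Suppose that $k_n(\lambda)=k$ and that every stretch contains a correct jump. Then all jumps between two correct jumps of one stretch are correct. If $\tau_j$ is a maximum and $x<x'$ are correct jumps in $M_{j-1}$ and $M_j$, then $I_j\subset[x,x']$. Moreover, the value $h_j$ of $s_\lambda$ on $I_j$ satisfies*
$$h_j\ge\frac{Y_n(b)-Y_n(a)-2\lambda}{b-a}\qquad(x\le a<b\le x'), \tag{5}$$
*with equality when $a$ and $b$ are the endpoints of $I_j$.*

*Proof.* (a) We have $|\Delta_{S_\lambda}-\Delta_{Y_n}|\le2\lambda$, so $\Delta_{S_\lambda}$ is non-zero and has the sign of $\Delta_{Y_n}$.

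(b) Let $I$ be an interval of constancy of $s_\lambda$ whose value exceeds those of its one or two neighbours. The contact conditions give $\int_IG'\ge\int_Is_\lambda$, and the reverse inequality holds at minima. So the means of $G'$ alternate along the extreme intervals and the two end intervals.

(c) One correct jump from each stretch already accounts for all $k$ sign changes. This gives the first two claims, and shows that $s_\lambda\le h_j$ on $(x,x')$. Then
$$Y_n(b)-Y_n(a)-2\lambda\le S_\lambda(b)-S_\lambda(a)\le h_j(b-a),$$
with equality throughout for $I_j$. $\square$

### 6.2 Blocks

Consider the setting of Theorem 2.2 and write $f=F'$. Measure heights in units of $2\lambda$ and lengths in units of $4\lambda^2/\eta^2$. In these *standard units* $X=F+W$ and $z=(1+\Delta_F)^2/m$, while $\Xi$ is unchanged. Put
$$E_T=\{\Delta_X(T)<-1\},\qquad\text{so that}\qquad\mathbf P(E_T)=\bar\Phi(\sqrt z).$$
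The event in Theorem 2.2 is $\bigcup_TE_T$.

For an interval $J\subset M$, let $\omega(J)$ be the supremum of $|\Delta_F|$ over the triples in $J$. It is the largest distance between $F$ and its chord on $J$. Let $J^\circ$ be the middle half of $J$, and take oscillations over interiors. Then
$$\tfrac18|J|\operatorname{osc}_{J^\circ}f\le\omega(J)\le\tfrac14|J|\operatorname{osc}_Jf. \tag{6}$$
The right inequality follows from $m\le|J|/4$. The left one holds because, by convexity, $f$ differs on $J^\circ$ from the slope of the chord by at most $4\omega(J)/|J|$.

Suppose $\omega(J)\le a$. The triples with $u,v,w$ in the first, third and fifth fifths of $J$ have $m\ge|J|/10$. They therefore contribute at least
$$5^{-3}\,Q\big(10(1+a)^2/|J|\big) \tag{7}$$
to $\Xi$.

Divide $M$ from left to right into closed *blocks* $B_1,B_2,\dots$, each as long as possible subject to $\omega(B_i)\le1$. There are finitely many, and all but possibly the last have $\omega(B_i)=1$. Any interval with $\omega\le1$ is covered by at most two blocks.

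Put $\ell_i=|B_i|$ and $\ell^*=\max_i\ell_i$. A triple *meets* a set if $[u,w]$ does. Assign each triple $T$ to a longest block which it meets, and let $\ell(T)$ be the length of that block.

**Lemma 6.2** *For every triple, with $\ell=\ell(T)$,*
$$z\ell\ge\tfrac16(1+\Delta_F),\qquad L\le72\,z\ell^2,\qquad\min(p,q)\ge m\ge1/z .$$

*Proof.* The last claim is immediate. The blocks enter only through their covering property, so by reflection we may take $p\le q$.

Put $d=\Delta_F/m$. Since $f$ is non-decreasing, its oscillation on $(v,v+q/2)$ is at most $2d$. Cut this interval into $N=\max(1,\lceil\sqrt{dq}/2\rceil)$ equal parts. On one part $J$ the oscillation is at most $2d/N$, so (6) gives $\omega(J)\le dq/(4N^2)\le1$. Hence $\ell\ge|J|/2=q/(4N)$.

Let $g=\sqrt{(1+\Delta_F)q/m}$, so that $g\ge1$. Then $2N\le2+\sqrt{dq}\le3g$, and thus $\ell\ge q/(6g)$. It follows that $z\ell\ge(1+\Delta_F)g/6$. Finally, $L\le2q\le12g\ell\le72z\ell^2$. $\square$

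Call a triple *noisy* if $|\Delta_W(T)|\ge\frac13(1+\Delta_F(T))$. On $E_T$ the triple $T$ is noisy.

**Lemma 6.3** *Let $B$ be an interval of length $\ell\le1$ and let $R\ge1/6$. Let $\mathcal T$ be the set of triples which meet $B$ and satisfy $z\ell\ge R$ and $L\le72z\ell^2$. Then*
$$\mathbf P(\text{some }T\in\mathcal T\text{ is noisy})+\int_{\mathcal T}Q(z)L^{-3}\,dT\le Ce^{-cR/\ell}.$$

*Proof.* For $x=2^iR$, $i\ge0$, consider the triples in $\mathcal T$ with $x\le z\ell<2x$. They lie in a fixed interval $D$ of length at most $Cx\ell$, and have $p,q\ge\ell/(2x)$. Their contribution to the integral is therefore at most $Cx^6e^{-x/(4\ell)}$.

For the probability, note that
$$\frac{|\Delta_W(T)|}{\sqrt m}\le\frac{|W(v)-W(u)|}{\sqrt p}+\frac{|W(w)-W(v)|}{\sqrt q}.$$
If one of these triples is noisy, then $W$ has an increment of modulus at least $\frac16\sqrt{tx/\ell}$ over a subinterval of $D$ of some length $t\ge\ell/(2x)$.

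The subintervals with lengths in $[t_0,2t_0)$ are covered by at most $C|D|/t_0$ windows of length $3t_0$. By the reflection principle, each window contains such an increment with probability at most $Ce^{-cx/\ell}$. Summing over $t_0=2^{l}\ell/(2x)$, $l\ge0$, gives the bound $Cx^2e^{-cx/\ell}$.

Now sum both bounds over $i$, using $\ell\le1$ and $R\ge1/6$. $\square$

Lemmas 6.2 and 6.3 with $R=1/6$ have two consequences when $\ell^*\le1$. Taking $B=B_i$ for each $i$ gives
$$\Xi\le C\sum_ie^{-c/\ell_i}. \tag{8}$$
Taking for $B$ an interval of length $\ell^*$ which contains a given block gives
$$\mathbf P(\text{some triple meeting that block is noisy})\le Ce^{-c/\ell^*}. \tag{9}$$

**Lemma 6.4** *Let $\omega(J)\le1$ and $N\ge2$. There is an event, depending only on the increments of $W$ in $J$ and of probability at least $c^Ne^{-36N^2/|J|}$, on which $k_n(\lambda)\ge N-1$ whenever $X$ is within $\lambda$ of $Y_n$ in the original units.*

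*Proof.* Cut $J$ into $N$ equal parts, and let $T_i$ consist of the endpoints and midpoint of the $i$th part. The events $(-1)^i\Delta_W(T_i)>3$ are independent. Each has probability $\bar\Phi(3/\sqrt m)\ge ce^{-9/m}$, where $m=|J|/(4N)$. If all occur, then $(-1)^i\Delta_X(T_i)>4\lambda$ in the original units. Hence $(-1)^i\Delta_{Y_n}(T_i)>2\lambda$, and Lemma 6.1(a) applies. $\square$

### 6.3 Proof of Theorem 2.2

If $\ell^*>1$, the triples used for (7) in the longest block have $z\le40$. Then $\Xi$ and the probability both exceed an absolute constant, and the theorem holds. So let $\ell^*\le1$.

**Reduction to regular triples.** Choose an absolute constant $K\ge40$ so large that the bound in Lemma 6.3 with $R=K$ is at most $Ce^{-20/\ell}$. Call $T$ *regular* if $z\ell(T)\le K$, and let $\Xi_{\rm reg}$ be the integral over the regular triples.

The triples used for (7) with $J=B_i$ are regular, apart from a null set. Hence $\Xi_{\rm reg}\ge5^{-3}\sum_ie^{-20/\ell_i}$. Lemmas 6.2 and 6.3 now give
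$$\mathbf P\Big(\bigcup_{T\text{ not regular}}E_T\Big)+(\Xi-\Xi_{\rm reg})\le C\,\Xi_{\rm reg}. \tag{10}$$
For regular triples, Lemma 6.2 and (3) give
$$p\asymp q\asymp m\asymp L\asymp1/z\asymp\ell(T),\qquad\Delta_F\le C,\qquad Q(z)\asymp z^3\bar\Phi(\sqrt z). \tag{11}$$
We also use the representation $\Delta_W(T)=\int\psi_T\,dW$, where $\psi_T$ equals $-q/L$ on $(u,v)$, equals $p/L$ on $(v,w)$, and vanishes elsewhere.

**The upper bound.** Fix a block of length $\ell$. Take a grid of mesh $\delta=c_0\ell^2$, where $c_0$ is a small absolute constant. Let
$$\mathcal C=[u_0-\delta,u_0]\times[v_0,v_0+\delta]\times[w_0,w_0+\delta]$$
be a grid cube containing a regular triple assigned to this block. Put $T_0=(u_0,v_0,w_0)$ and
$$\mathcal C'=[u_0,u_0+\delta]\times[v_0,v_0+\delta]\times[w_0-\delta,w_0].$$
All triples in the two cubes have $p\asymp q\asymp\ell$, and those in $\mathcal C'$ lie in $M$.

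By convexity, $\Delta_F(u,v,w)$ does not decrease when $u$ or $w$ moves outwards. As a function of $v$ it is concave and non-negative, so it changes by a factor $1+O(\delta/\ell)$ on $[v_0,v_0+\delta]$. Consequently $b=1+\Delta_F(T_0)\le C$. With $z_0=z(T_0)\asymp1/\ell$ we also obtain
$$1+\Delta_F(T)\ge b-C\ell\quad(T\in\mathcal C,\ T\subset M),\qquad z(T)\le z_0+C\quad(T\in\mathcal C'). \tag{12}$$

On $\mathcal C$ we have $\|\psi_T-\psi_{T'}\|_2^2+|m(T)-m(T')|\le C|T-T'|$. Put $G_0=-\Delta_W(T_0)$ and write
$$-\Delta_W(T)=a(T)G_0+U(T),$$
where the process $U$ is independent of $G_0$. The last estimate gives $|a(T)-1|\le C\delta/\ell\le\ell/2$. It also gives $\operatorname{Var}(U(T)-U(T'))\le C|T-T'|$, and $U(T_0)=0$.

Let $U^*=\sup_{\mathcal C}|U|$. Dudley's entropy bound and Borell's inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1) yield $\mathbf P(U^*>t\sqrt\delta)\le Ce^{-ct^2}$.

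By (12), if $E_T$ occurs for some $T\in\mathcal C$, then $G_0>b-C(\ell+U^*)$. Condition on $U$ and use $\bar\Phi(x-t)\le e^{(x+1)t}\bar\Phi(x)$ for $x,t\ge0$. This gives
$$\mathbf P\Big(\bigcup_{T\in\mathcal C}E_T\Big)\le\bar\Phi(\sqrt{z_0})\,\mathbf E\,e^{C(1+U^*/\ell)}\le C\bar\Phi(\sqrt{z_0})\le C\int_{\mathcal C'}Q(z)L^{-3}\,dT .$$
The last step uses (3), (12) and $\delta^3\ell^{-3}\asymp z_0^{-3}$.

For a fixed block the cubes $\mathcal C'$ have disjoint interiors. A given triple can lie in such a cube only for blocks of length $\asymp L$ within distance $CL$ of it, and there are at most $C$ of these. Summing over cubes and blocks and adding (10) proves the upper bound.

**The lower bound.** Let $\mu$ be the measure $z^3L^{-3}dT$ on the regular triples, and put $Z=\int1_{E_T}\,d\mu$. By (10) and (11), $\mathbf EZ\asymp\Xi$. Events belonging to disjoint intervals $[u,w]$ are independent. Hence
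$$\operatorname{Var}Z\le2\iint\mathbf P(E_T\cap E_{T'})\,d\mu(T')\,d\mu(T),$$
where the integral is over overlapping pairs with $z'=z(T')\ge z=z(T)$. For such pairs (11) gives $L'\le CL$ and $|T-T'|\le CL$. We show that the inner integral is at most $C\,\mathbf P(E_T)$.

If $z'>4z$, then
$$\mathbf P(E_{T'})\le e^{-z}e^{-z'/4}\le C\,\mathbf P(E_T)e^{-z'/4}.$$
The function $e^{-z'/4}z'^3L'^{-3}$ is bounded by (11), and $T'$ ranges over a volume of at most $CL^3\le C$. This part of the inner integral therefore has the required size.

If $z\le z'\le4z$, then $p,q,p',q'\asymp L$. The functions $\psi_T/\sqrt m$ and $\psi_{T'}/\sqrt{m'}$ have modulus at least $cL^{-1/2}$ on their supports. Their signs, with values in $\{-1,0,1\}$, differ on a set of measure at least
$$\min(|T-T'|,p,q,p',q')\ge c|T-T'|.$$
So the correlation $\varrho$ of $\Delta_W(T)$ and $\Delta_W(T')$ satisfies $1-\varrho\ge c|T-T'|/L$.

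Adding the two standardized variables, and using that $e^{x^2/2}\bar\Phi(x)$ decreases, we get
$$\mathbf P(E_T\cap E_{T'})\le\bar\Phi\Big(\sqrt{2z/(1+\varrho)}\Big)\le\mathbf P(E_T)\,e^{-z(1-\varrho)/4}\le\mathbf P(E_T)\,e^{-cz|T-T'|/L}.$$
The last exponential has $\mu$-integral at most $Cz^3L^{-3}(L/z)^3=C$.

Thus $\operatorname{Var}Z\le C\,\mathbf EZ$. The Cauchy–Schwarz inequality gives
$$\mathbf P(Z>0)\ge\frac{\mathbf EZ}{\mathbf EZ+C}\ge c\min(1,\Xi).\qquad\square$$

### 6.4 Proof of Theorem 2.1 and Corollary 2.1

From now on constants may depend on $f$ and $\sigma$. Decreasing stretches are reduced to increasing ones by a change of sign.

**Bounds for the integral.** In the original units, (7) says that an interval $J$ in a stretch with $\omega(J)\le A\lambda$ contributes at least
$$5^{-3}\,Q\Big(\frac{10(2+A)^2n\lambda^2}{\sigma^2|J|}\Big). \tag{13}$$
For $\lambda\le1$, cut a stretch into $N=\lceil\lambda^{-1/2}\rceil$ equal parts. On at least half of them $f$ oscillates by at most $C/N$, and then $\omega\le C\lambda$ by (6). Together with $m\le L/4$ this gives
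$$c\lambda^{-1/2}Q(Cn\lambda^{3/2})\le\Xi_n(\lambda)\le\int_0^1Q\Big(\frac{16n\lambda^2}{\sigma^2L}\Big)\frac{dL}{L^2}. \tag{14}$$
The upper bound holds for all $\lambda>0$.

**Too few extremes, and locations.** Every stretch contains a fixed triple with $\Delta_F\ne0$. Since $\|Y_n-F\|_\infty\to0$ in probability, Lemma 6.1(a) shows that every stretch contains a correct jump with probability tending to one. This holds for any radii, random or not, which tend to zero. Hence $\mathbf P(k_n(\lambda_n)<k)\to0$.

If $f$ is not constant on either side of $\tau_j$, such triples exist arbitrarily close to $\tau_j$ on both sides. Once consistency is known, the claim about $I_j$ follows from Lemma 6.1(c).

**Comparison with Brownian motion.** Let $X_n=F+\sigma W/\sqrt n$. Suppose that the variables are coupled so that
$$\mathbf P(\|Y_n-X_n\|_\infty\le\delta_n)\to1,\qquad\delta_n\le\lambda_n/4. \tag{15}$$
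On this event $|\Delta_{Y_n}-\Delta_{X_n}|\le2\delta_n$. We prove two claims, which also apply along subsequences.

*Claim 1. If $\Xi_n(\lambda_n-\delta_n)\to0$, then $\mathbf P(k_n(\lambda_n)>k)\to0$.*

Consider an increasing stretch, with blocks and standard units for the radius $\lambda_n-\delta_n$. By (7), $\ell^*\to0$. By Theorem 2.2 and (9), with probability tending to one no $E_T$ occurs and no triple containing an endpoint of the stretch is noisy. Then, on the event in (15),

- $\Delta_{Y_n}\ge-2\lambda_n$ for all triples in the stretch;
- $\Delta_{Y_n}\ge-\frac23(\lambda_n-\delta_n)-2\delta_n\ge-\lambda_n$ for those containing an endpoint.

Take the two endpoints of the graph of $Y_n$ over the stretch, together with the points $(i/n,Y_n(i/n)+\lambda_n)$ in between. Let $G$ be their lower convex hull. Then $G\le Y_n+\lambda_n$, and the two inequalities above give $G\ge Y_n-\lambda_n$.

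Use the corresponding concave function on each decreasing stretch. The pieces join to form a continuous function in the tube which agrees with $Y_n$ at every $\tau_j$. Its derivative has at most $k$ local extremes, whatever its jumps at the $\tau_j$. Lemma 6.1(b) proves the claim.

*Claim 2. If $\Xi_n(\lambda_n+\delta_n)\not\to0$, then $\mathbf P(k_n(\lambda_n)>k)\not\to0$.*

Use the radius $\lambda_n+\delta_n$. Pass to a subsequence on which one stretch, say an increasing one, has integral at least $c$. We may further assume that on this stretch either $\ell^*\ge c$ or $\ell^*\to0$.

In the first case apply Lemma 6.4 with $N=k+2$, and use the monotonicity of $k_n$.

In the second case, Theorem 2.2 shows that some $E_T$ occurs with probability at least $c$. By (9), with probability tending to one no triple meeting the first five or the last five blocks is noisy. Then $T$ lies between these two groups, and each group contains four consecutive blocks with $\omega=1$.

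Let $T'=(u,v,w)$ consist of the outer endpoints and the central division point of four such blocks. For a subgradient $a$ of $F$ at $v$,
$$\Delta_F(T')=\frac qL\int_u^v(a-f)+\frac pL\int_v^w(f-a)\ge2 .$$
Indeed, $F(t)-at$ is monotone on each of the four blocks, and so varies there by at least $\omega=1$. Since $T'$ is not noisy, $\Delta_X(T')>1$.

By Lemma 6.1(a), the stretch therefore contains an upward, a downward and another upward jump, in this order. With the correct jumps in the other stretches this gives $k_n(\lambda_n)\ge k+2$.

**Case (E2).** If $\mathbf E|\varepsilon_1|^\nu<\infty$ with $\nu>2$, there is a coupling with a Brownian motion $\tilde W$ such that
$$\max_{i\le n}\Big|\sum_{l\le i}\varepsilon_l-\sigma\tilde W(i)\Big|=o(n^{1/\nu})\quad\text{almost surely}$$
(Komlós, Major and Tusnády, 1976; Major, 1976). Interpolation of $\tilde W$ and the Riemann sums of $f$ add only $O_{\mathbf P}(\sqrt{\log n})$. Thus
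$$\|Y_n-X_n\|_\infty=o_{\mathbf P}(n^{1/\nu-1}), \tag{16}$$
and (15) holds with $\delta_n=\lambda_n/\log n$.

Let $z^\pm$ be the values of (2) at the radii $\lambda_n\pm\delta_n$, so that $z^-\ge(1-4/\log n)z^+$. If $z^+\le64\log n$, then $Q(z^-)\le CQ(z^+)$ by (3). Otherwise, for large $n$, we have both $z^-\ge32\log n$ and $z^-\ge c/(nL)$. Then
$$Q(z^-)\le C(z^-)^{-3}e^{-z^-/8}\le CL^3/n .$$
Hence
$$\Xi_n(\lambda_n-\delta_n)\le C\,\Xi_n(\lambda_n+\delta_n)+C/n. \tag{17}$$
The equivalence follows from the two claims.

**Case (E1).** If $\lambda_n\ge n^{-2/3}$ for all large $n$, then (E2) holds. Otherwise $\lambda_n<n^{-2/3}$ along a subsequence. By (14), $\Xi_n(n^{-2/3})\to\infty$. By the previous case, $\mathbf P(k_n(n^{-2/3})>k)$ is bounded away from zero. Both $\Xi_n$ and $k_n$ are non-increasing in the radius, so both sides of the equivalence fail.

**Case (E3) and Corollary 2.1.** Donsker's theorem and Skorokhod's representation give (15) with $\delta_n=\lambda_n/4$. There are three possibilities.

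- If $\sqrt n\,\lambda_n\to\infty$, then $\Xi_n(\lambda_n)\to0$ by (14).
- If $f$ has no interval of constancy, then $z\to\infty$ for every triple. The integrand is dominated by the integrable function $Q(c/L)L^{-3}$, so again $\Xi_n(\lambda_n)\to0$.
- Otherwise (13), applied to an interval of constancy, shows that $\Xi_n(\lambda_n)\not\to0$.

These alternatives are unaffected when $\lambda_n$ is multiplied by $3/4$ or $5/4$. The two claims complete the proof. $\square$

### 6.5 Proof of Corollaries 2.2 and 2.3

**Corollary 2.2.** Let $J$ be an interval in a stretch. At least half of $J^\circ$ is at distance at least $c|J|$ from the finite set $\Theta$. Hence (6) and $(H_\beta)$ give
$$\omega(J)\ge c|J|^2\big(|J|+\mathrm{dist}(J,\Theta)\big)^{\beta-1}. \tag{18}$$

Put $b_n=\lambda_n^{1/(\beta+1)}$ and $A_n=n\lambda_n^2/b_n$. The condition of the corollary is $A_n\to\infty$. An interval of length $b_n$ next to $\theta$ has $\omega\le C\lambda_n$. By (13), the condition is therefore necessary for $\Xi_n(\lambda_n)\to0$.

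Conversely, by (18) every block has original length at most $C_1b_n$. Those with length between $2^{-i-1}C_1b_n$ and $2^{-i}C_1b_n$ lie within distance $C2^{2i/(\beta-1)}b_n$ of $\Theta$. There are thus at most $C2^{i+2i/(\beta-1)}$ of them. If $A_n\to\infty$, then (8) gives
$$\Xi_n(\lambda_n)\le C\sum_{i\ge0}2^{i+2i/(\beta-1)}e^{-c2^iA_n}\to0 .$$

Since $\nu>2+1/\beta$, radii of at least $n^{-(\beta+1)/(2\beta+1)}$ satisfy (E2). Smaller radii are handled by monotonicity, as in case (E1). $\square$

**Corollary 2.3.** Suppose first that $\gamma_n\asymp\log n$, and write $\lambda=\lambda_n$. We have
$$\Delta_F/m=\tfrac12f'(v)L\,(1+O(L)),\qquad z\ge8n\lambda\,\Delta_F/(\sigma^2m)\ge cn\lambda L .$$
Triples with $L>n^{-1/4}$ therefore contribute $o(1)$. For the others, replacing $\Delta_F$ by $f'(v)pq/2$ changes $z$ by a factor $1+O(n^{-1/4})$. As in (17), this changes the integral only by a bounded factor and an additive $o(1)$.

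Put $b=f'(v)$, $p=\sqrt{\lambda/b}\,ge^{\phi}$ and $q=\sqrt{\lambda/b}\,ge^{-\phi}$. The modified value of $z$ is
$$\frac{n\lambda^{3/2}\sqrt b}{\sigma^2}\cdot\frac{2(2+g^2/2)^2}{g}\cosh\phi .$$
It has a unique non-degenerate minimum, equal to $2\gamma_n\sqrt b$, at $g^2=4/3$ and $\phi=0$. Laplace's method in these two variables and (3) give, uniformly in $v$,
$$\iint Q(z)L^{-3}\,dp\,dq\asymp\lambda^{-1/2}\,\gamma_n^{5/2}\,\gamma_n^{-1}\,e^{-\gamma_n\sqrt{f'(v)}} .$$

The constraints $u\ge0$ and $w\le1$ matter only when $v$ is within $n^{-1/4}$ of an endpoint. The last exponential varies by a bounded factor over distances of this order, so the constraints affect only the constants. Since $\lambda^{-1/2}\gamma_n^{3/2}\asymp n^{1/3}(\log n)^{7/6}$, the two tests are equivalent when $\gamma_n\asymp\log n$.

Both test quantities decrease in $\lambda_n$. Both diverge when $\gamma_n/\log n$ is a small constant, and both tend to zero when it is a large constant. The equivalence therefore extends to all sequences. $\square$

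### 6.6 Proof of Theorem 3.1

Write $\tau=\tau_j$ and $r=r_n$. Applying (13) to $[\tau,\tau+r]$ shows that $n\lambda_n^2/r\to\infty$. By Kolmogorov's inequality, the function
$$\tilde Y_n(t)=\frac{Y_n(\tau+rt)-Y_n(\tau)-f(\tau)rt}{\kappa r^3}$$
converges to $-t^3/6$ locally uniformly in probability. On this scale the radius is $1/3$.

For a large fixed $R$, Lemma 6.1(a) gives an upward jump in $(-R,-1)$ and a downward jump in $(1,R)$, with probability tending to one. By (5), the rescaled interval $I_j$ lies in $[-R,R]$. It also gives the criterion
$$\frac{\tilde Y_n(b)-\tilde Y_n(a)-2/3}{b-a}$$
a value at least as large as $[-1,1]$ does.

This excludes very short intervals, and on the remaining ones the criterion converges uniformly. For a given length, the limit is maximized uniquely by the symmetric interval $[-b,b]$, where it equals $-b^2/6-1/(3b)$. The unique maximum of this function is $-1/2$, attained at $b=1$. Hence the rescaled endpoints converge to $\pm1$ and the rescaled height converges to $-1/2$. $\square$

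### 6.7 Proof of Theorem 3.2

*Proof of (a).* The function $\Xi_n$ is continuous and strictly decreasing. By (14), its limits at 0 and at infinity are $\infty$ and 0. The same bounds give (a).

*Proof of (b).* Use blocks and standard units for the radius $\rho_n$. A block of length $\ell$ contains $\lfloor\ell\rfloor$ unit intervals with $\omega\le1$. So (7) and $\Xi_n(\rho_n)=1$ imply $\ell^*\le C$.

At the radius $A\rho_n$, $A\ge1$, the value $z$ is replaced by
$$\frac{(A+\Delta_F)^2}{m}\ge z+\frac{2(A-1)z}{1+\Delta_F}\ge z+\frac{A-1}{3\ell^*},$$
where the last step is Lemma 6.2. By (3), $\Xi_n(A\rho_n)\le Ce^{-cA}$. Theorem 2.1 now applies.

*Proof of (c).* Put $A=\rho_n/\lambda_n$. By monotonicity we may assume that $A\le\log n$. Then (a) and (16) give $\|Y_n-X_n\|_\infty=o_{\mathbf P}(\lambda_n)$.

At the radius $\rho_n$, some stretch has integral at least $1/(k+1)$. Its blocks satisfy $\sum_ie^{-c_1/\ell_i}\ge c_2$ for positive constants $c_1$ and $c_2$. This follows from (8) if $\ell^*\le1$, and is trivial otherwise.

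The middle half of $B_i$ contains $\lfloor A\rfloor$ non-overlapping intervals of length $\ell_i/(2A)$. By (6), each has $\omega\le1/A$. In standard units for the radius $\lambda_n$, each therefore has $\omega\le1$ and length $A\ell_i/2$.

Fix $N$ and apply Lemma 6.4 to all these intervals. The events are independent, and for large $A$ those in $B_i$ have probability at least $c^Ne^{-c_1/\ell_i}$. Thus
$$\mathbf P(k_n(\lambda_n)<N-1)\le\exp(-c^Nc_2\lfloor A\rfloor)+o(1)\to0.\qquad\square$$

### 6.8 Proof of Theorem 3.3

*Proof of (a).* The radii $\lambda_n^0$ are consistent by Corollary 2.1, and $k_n(\hat\lambda_n)=k_n(\lambda_n^0)$ by construction.

Let $A_n\to\infty$ with $A_n\le\log n$. The grid of radii extends below $\rho_n$. Theorem 3.2 and the monotonicity of $k_n$ therefore give
$$\mathbf P(\rho_n/A_n<\hat\lambda_n\le2A_n\rho_n)\to1 .$$
Since $A_n$ may grow arbitrarily slowly, both ratios are tight.

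*Proof of (b).* Put $r=n^{-1/(2\beta+1)}$, so that $r^{\beta+1}=\sqrt{r/n}$. By Section 6.5, $\Xi_n(\lambda_n)\to0$ exactly when $\lambda_n/r^{\beta+1}\to\infty$, and this also holds along subsequences. Together with $\Xi_n(\rho_n)=1$ and $\Xi_n(A\rho_n)\le Ce^{-cA}$, this gives $\rho_n\asymp r^{\beta+1}$.

Let $\tau=\tau_j$ be a maximum and put $e_n=Y_n-F$. For $R\ge2$, (18) shows that each of the intervals $[\tau-Rr,\tau-r]$ and $[\tau+r,\tau+Rr]$ contains a triple with $|\Delta_F|\ge c(Rr)^{\beta+1}$. For these triples, $\Delta_{e_n}$ has root mean square at most $CR^{1/2}r^{\beta+1}$. Also $\hat\lambda_n=O_{\mathbf P}(r^{\beta+1})$.

By choosing $R$ large, we can thus make the limiting probability of a correct jump in both intervals as close to one as we please. Lemma 6.1(c) then gives $I_j\subset[\tau-Rr,\tau+Rr]$, which is the first claim.

Now assume that $|f(t)-f(\tau)|=O(|t-\tau|^\beta)$. Inserting $[\tau,\tau+r]$ in (5) gives $h_j\ge f(\tau)-O_{\mathbf P}(r^\beta)$. If $a$ and $b$ are the endpoints of $I_j$, equality in (5) gives
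$$h_j\le f(\tau)+\frac{e_n(b)-e_n(a)-2\hat\lambda_n}{b-a}.$$

By Donsker's theorem, the processes $r^{-\beta-1}(e_n(\tau+rt)-e_n(\tau))$ are tight in $C[-R,R]$. By (a), $\hat\lambda_n/r^{\beta+1}$ is bounded away from zero in probability. So, outside an event whose probability is small when $\delta$ is small, the numerator is negative unless $b-a\ge\delta r$.

It follows that $h_j\le f(\tau)+O_{\mathbf P}(r^\beta)$. On $I_j$ we also have $|f-f(\tau)|=O_{\mathbf P}(r^\beta)$, which proves the second claim.

*Proof of (c).* It suffices to consider a compact interval $H$ in the interior of an increasing stretch. With probability tending to one, the stretch contains correct jumps on both sides of a fixed neighbourhood of $H$. By Lemma 6.1(c), $\hat s_n$ is non-decreasing between them.

Put $h=(\log n/n)^{1/3}$. For $t\in H$ let $x$ be the last jump at or before $t$, and put $w=t+h$. The string touches the upper boundary at $x$, so
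$$\hat s_n(t)(w-x)\le Y_n(w)-Y_n(x)\le f(w)(w-x)+|e_n(w)-e_n(x)| .$$
By (16) and Lévy's modulus of continuity, with probability tending to one the last term is at most $C\sqrt{(w-x)\log n/n}+n^{-2/3}$ for all $w-x\ge h$. Since $f$ is Lipschitz, $\hat s_n(t)-f(t)\le Ch$ uniformly on $H$.

The lower bound follows in the same way from the first jump after $t$ and the point $t-h$. $\square$
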